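\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp and index-robust energy estimates for Coulomb and logarithmic equilibria on the sphere with any number of particles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The downward search by constrained high-index saddle dynamics needs a starting point at the top of the solution landscape. We identify this top for the Thomson problem. For every $N\geq 3$ and every sphere $S^{d-1}$ with $d\geq 3$, we prove that the regular $N$-gon on a great circle is the unique stationary configuration of highest energy, for the logarithmic energy and for the Riesz energies with $0<s\leq 1$, including the Coulomb energy $s=1$. For every $s>1$ we prove the same result when $N\geq 10$. The result follows from a gradient inequality valid for all configurations. In the Coulomb case it reads $E\leq E_N+4\|\grad E\|^2/N$, where $E_N$ is the energy of the polygon. As a consequence, we bound the particle separation and the Hessian at all Coulomb stationary points on $S^2$, independently of the Morse index and optimally up to logarithmic factors.
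\end{abstract}

\section{Introduction}
The solution landscape of an energy consists of its stationary points and the connections between them. It is computed by high-index saddle dynamics, which starts from a parent state of high index and searches downward for saddle points of lower index \cite{YinPRL,YinSISC}. Yin, Huang and Zhang \cite{YinHua} extended the method to equality constraints. Zhang, Zhang and Zheng \cite{ZZZ} analyzed its discretization on the sphere and asked for estimates that do not deteriorate as the index grows. Local convergence of the iterates was later proved in \cite{DuShi,HuGra}. These results describe a single search. They do not say where the searches should begin, or whether some saddle points lie above the chosen parent state.

The example that motivates index-robustness in \cite{ZZZ} is the Thomson problem \cite{Tho}, whose energy is
$$E(x)=\sum_{1\leq i<j\leq N}\frac{1}{\|x_i-x_j\|},\qquad x_1,\dots,x_N\in S^2 .$$
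Its logarithmic counterpart is the subject of Smale's seventh problem \cite{Sma}. In \cite{YinHua} the landscapes for $N=5,7,9$ were computed from the regular polygon on a great circle. Since $E$ is unbounded, no variational principle says that this polygon is the highest stationary point. For the same reason, the bounds on the force and the Hessian assumed in \cite{ZZZ} fail globally, and one needs to know how close a saddle point can come to a collision.

Most rigorous work concerns the bottom of this landscape, where the minimizer is known only for special values of $N$, see e.g. \cite{CK,KLT,Sch}. Saddle points have mainly been studied numerically \cite{Meh,YinHua}. Two results are closest to ours. Armentano et al. \cite{Arm} classified all stationary points of the logarithmic energy for $N\leq 6$ by computer algebra. Kusner, Kusner, Lagarias and Shlosman \cite[Section 4.3]{KKLS} showed that the polygon gives the smallest critical value of the packing radius on $S^2$, which formally corresponds to the Riesz exponent $s=\infty$.

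In this paper we determine the top of the Coulomb and logarithmic landscapes for every number of particles. Let $E$ be the Riesz energy (\ref{riesz}) on $S^{d-1}$ with $d\geq3$, where $s=0$ stands for the logarithmic energy, and let $E_N$ be its value at the polygon. If $0\leq s\leq 1$ and $N\geq 3$, or if $s>1$ and $N\geq 10$, we prove that
\begin{equation}\label{intro}
E(x)\leq E_N+\frac{2^{s+1}}{N}\|\grad E(x)\|^2
\end{equation}
for all configurations of distinct points, and that the polygon is the only stationary point at the level $E_N$. Inequality (\ref{intro}) has the form of Polyak's inequality \cite{Pol}, with the highest critical value in place of the minimum. It contains neither the index nor the dimension, and it also applies to the approximate stationary points returned by a numerical scheme.

The main difficulty is that the polygon is highly unstable, so it cannot be characterized by comparing energies alone. We test the gradient against a sum of radial fields, as in the monotonicity formula for stationary networks \cite{AA}. The result splits into contributions of single particles and of triangles, in the spirit of the three-point bounds for energy minimization \cite{CW}. The first are bounded by a trace inequality and the second by integral formulas for spherical triangles. Both bounds are exact at the polygon for every $N$, and no computer assistance is used.

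In Section 2 we formulate the problem and introduce the test field. Section 3 contains auxiliary estimates, from which we derive the main theorem in Section 4. Examples are given in Section 5. In Section 6 we treat the exponents $s>1$, and in Section 7 we bound the index, the separation and the Hessian of stationary points. The last section lists the questions left open.

\section{The Thomson problem and constrained saddle dynamics}
\subsection{Formulation}
Let $N\geq 3$ and $d\geq 3$, and let $\mathcal M$ be the set of $x=(x_1,\dots,x_N)$ with distinct $x_i\in S^{d-1}$. We describe a pair of particles by
$$y_{ij}=\pi-\arccos(x_i^\top x_j)\in[0,\pi),$$
so that $\|x_i-x_j\|=2\cos(y_{ij}/2)$. Let $u_{ij}$ be the unit tangent vector at $x_i$ pointing to $x_j$. For a smooth even function $f$ on $(-\pi,\pi)$, the energy and its Riemannian gradient are
\begin{equation}\label{energy}
E(x)=\sum_{i<j}f(y_{ij}),\qquad \grad_iE(x)=\sum_{j\neq i}f'(y_{ij})u_{ij}.
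\end{equation}
For an antipodal pair $u_{ij}$ is undefined, but $f'(y_{ij})u_{ij}$ and $y_{ij}u_{ij}$ extend continuously by zero. The Riesz energies are
\begin{equation}\label{riesz}
E(x)=\frac1s\sum_{i<j}\|x_i-x_j\|^{-s}\quad(s>0),\qquad E(x)=-\sum_{i<j}\log\|x_i-x_j\|\quad(s=0).
\end{equation}
By a \emph{regular polygon} we mean $N$ equally spaced points on a great circle, in any order. It is stationary by symmetry, and its energy is
$$E_N=\frac N2\sum_{m=1}^{N-1}f(\pi-m\eta),\qquad \eta:=\frac{2\pi}{N}.$$

The constrained index-$k$ saddle dynamics \cite{YinHua} moves the configuration by
\begin{equation}\label{sd}
\frac{dx}{dt}=-\Big(I-2\sum_{j=1}^kv_jv_j^\top\Big)\grad E(x),
\end{equation}
where the orthonormal tangent vectors $v_1,\dots,v_k$ follow the lowest eigenvectors of the Hessian. The matrix in (\ref{sd}) is orthogonal, so $\|dx/dt\|=\|\grad E\|$ for every $k$. Here and below $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean norm and inner product.

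We use the following conditions on the force.

\medskip
\noindent\textbf{Assumption A:} There is $\kappa>0$ such that $f'(y)=\kappa\,(y+G(y))$ on $[0,\pi)$, where
\begin{itemize}
\item[(A1)] $G$ is convex and $G(y)\geq\frac23\big(2\tan\frac y2-y\big)$ for $0\leq y<\pi$;
\item[(A2)] $G(y)\leq\frac58(\tan y-y)$ for $0\leq y<\frac\pi2$.
\end{itemize}

Since $f$ is even, $G(0)=0$. Under (A1) the function $G$ is thus nonnegative and nondecreasing. We set $G(y)=0$ for $y<0$ and $g(y)=\int_0^yG$. Both $G$ and $g$ are then convex on $(-\infty,\pi)$.

\subsection{Test field and triangles}
We test the gradient against the continuous tangent field
\begin{equation}\label{xi}
\xi=(\xi_1,\dots,\xi_N),\qquad \xi_i=\frac1N\sum_{l\neq i}y_{il}u_{il}.
\end{equation}
We call $x$ \emph{generic} if, for all distinct $i,j,l$, the vectors $x_i,x_j,x_l$ are linearly independent and $\cos y_{ij}\neq\pm\cos y_{il}$. Generic configurations are dense in $\mathcal M$ because $d\geq3$.

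For a triangle $\{i,j,l\}$ of a generic configuration, let $A,B,C$ be its angles at $x_i,x_j,x_l$, and put
$$a=y_{jl},\qquad b=y_{il},\qquad c=y_{ij}.$$
The sides have lengths $\pi-a$, $\pi-b$, $\pi-c$. As the perimeter is at most $2\pi$, we have $a+b+c\geq\pi$. The law of cosines and the Gram determinant $\Gamma$ of $x_i,x_j,x_l$ take the form
\begin{equation}\label{cos}
\cos a=-\cos b\cos c-\sin b\sin c\cos A,\qquad \Gamma=\sin^2b\,\sin^2c\,\sin^2A .
\end{equation}
Define
\begin{align*}
\Omega&=\pi^2-a^2-b^2-c^2+2(bc\cos A+ca\cos B+ab\cos C),\\
\mu_a&=\pi-a+b\cos C+c\cos B,\\
R_A&=G(b)\mu_b+G(c)\mu_c-\pi\min\{G(b),G(c)\}(1+\cos A),
\end{align*}
where $\mu_b,\mu_c,R_B,R_C$ are obtained by permuting the vertices. A sum over all $\binom N3$ triangles is written $\sum_\triangle$.

\section{Auxiliary estimates}
We first verify the assumption for the Riesz energies.

\begin{lemma}\label{lemA}
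The energies (\ref{riesz}) satisfy (A1) with $\kappa=2^{-s-2}$ for all $s\geq0$. They satisfy (A2) for $0\leq s\leq1$.
\end{lemma}
\begin{proof}
Differentiation gives $G(y)=2\tan\frac y2\sec^s\frac y2-y$. The factors $\tan\frac y2$ and $\sec^s\frac y2$ are nonnegative, nondecreasing and convex, and the second is at least $1$. This proves (A1).

Since $G$ increases with $s$, it suffices to check (A2) for $s=1$. With $w=\sec\frac y2\in(1,\sqrt2)$ we have $G'(y)=2w^3-w-1$ and $\tan^2y=4(w^2-1)/(2-w^2)^2$. Hence
$$\frac{G'(y)}{\tan^2y}=\frac14\Big(2w+\frac1{w+1}\Big)(2-w^2)^2\leq\frac14\Big(2w+\frac12\Big)(2-w^2)\leq\frac58,$$
because the last product decreases for $w\geq1$. Integration from $0$ gives (A2).
\end{proof}

The next lemma bounds the contribution of one particle. Its proof follows a trace function under rank-one updates, an idea familiar from the elliptical potential lemma \cite{APS}.

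\begin{lemma}\label{lemV}
Suppose (A1) holds. For any unit vectors $u_1,\dots,u_n\in\mathbb R^d$, the numbers $m_j=1+\frac12\sum_{l<j}(1+u_l^\top u_j)$ satisfy
$$\sum_{j=1}^ng(\pi-m_j\eta)\leq2\sum_{m=1}^\infty g(\pi-m\eta).$$
\end{lemma}
\begin{proof}
For $t\geq0$ let $P(t)=-\sum_{m\geq1}g(\pi-(t+m)\eta)$, which is a finite sum. Then $P\leq0$, the derivative $P'(t)=\eta\sum_{m\geq1}G(\pi-(t+m)\eta)$ is convex, and
$$P(t)-P(t-1)=g(\pi-t\eta),\qquad t\geq1 .$$
Put $U_j=u_1+\dots+u_j$ with $U_0=0$, and
$$Z_j=P\Big(\frac{j+\|U_j\|}{2}\Big)+P\Big(\frac{j-\|U_j\|}{2}\Big).$$
Fix $j\geq1$ and consider the nonnegative Lipschitz functions
$$\lambda_\pm(t)=\tfrac12\big(j-1+t\pm\|U_{j-1}+tu_j\|\big),\qquad0\leq t\leq1 .$$
Except at one $t$ at most, they are differentiable with $\lambda_\pm'\geq0$ and $\lambda_+'+\lambda_-'=1$, and
$$\lambda_+'\lambda_++\lambda_-'\lambda_-=\frac14\frac{d}{dt}\Big((j-1+t)^2+\|U_{j-1}+tu_j\|^2\Big)=m_j-1+t .$$
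Jensen's inequality for $P'$ with the weights $\lambda_\pm'$ yields
$$Z_j-Z_{j-1}=\int_0^1\big(\lambda_+'P'(\lambda_+)+\lambda_-'P'(\lambda_-)\big)dt\geq\int_0^1P'(m_j-1+t)\,dt=g(\pi-m_j\eta).$$
We sum over $j$ and use $Z_n\leq0$ and $Z_0=2P(0)$ to complete the proof.
\end{proof}

We turn to the triangles. At the vertex with angle $A$ we may assume $b<c$ by symmetry, and we write
$$\delta=c-b,\quad S=\sin b\sin c,\quad p=\cos a,\quad p_-=-\cos\delta,\quad p_+=-\cos(b+c).$$
By (\ref{cos}) and genericity, $-1<p_-<p<p_+<1$ and
\begin{equation}\label{ppm}
p_+-p=S(1+\cos A),\qquad p-p_-=S(1-\cos A),\qquad \Gamma=(p_+-p)(p-p_-).
\end{equation}
Substituting (\ref{cos}) into the law of cosines at the other two vertices gives
\begin{equation}\label{BC}
\begin{aligned}
\sin a\cos B&=-\cos b\sin c+\sin b\cos c\cos A,\\
\sin a\cos C&=-\cos c\sin b+\sin c\cos b\cos A.
\end{aligned}
\end{equation}
With $w=\cosh\chi$ and $\Pi=(w+p_-)(w+p)(w+p_+)$, define
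$$h(z)=\int_0^\infty\frac{d\chi}{w+z},\qquad H_A=\int_0^\infty\frac{d\chi}{(w+p)(w+p_+)},\qquad J_A=\int_0^\infty\frac{d\chi}{\Pi}.$$
The first integral is elementary: $h(\cos y)=y/\sin y$ for $0<|y|<\pi$. Since $p<p_+<1$, we have $-h'(1)\leq H_A\leq-h'(p)$, that is,
\begin{equation}\label{Hb}
\frac13\leq H_A\leq h_1(a):=-h'(\cos a)=\frac{1-a\cot a}{\sin^2a}.
\end{equation}

\begin{lemma}\label{lemR}
Under (A1), the following identity holds:
$$R_A=\Gamma\Big[\big(G(c)-G(b)\big)J_A\sin\delta-\big(G(b)\cot b+G(c)\cot c\big)H_A\Big].$$
\end{lemma}
\begin{proof}
By (\ref{BC}),
\begin{align*}
a(\cos B+\cos C)&=-h(p)\sin(b+c)(1-\cos A),\\
a(\cos C-\cos B)&=h(p)\sin\delta\,(1+\cos A).
\end{align*}
As $\pi-b-c=h(p_+)\sin(b+c)$ and $\pi-\delta=h(p_-)\sin\delta$, we obtain
\begin{align*}
\mu_b+\mu_c&=\pi(1+\cos A)-(1-\cos A)\sin(b+c)\big(h(p)-h(p_+)\big),\\
\mu_b-\mu_c&=\pi(1+\cos A)-(1+\cos A)\sin\delta\,\big(h(p_-)-h(p)\big).
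\end{align*}
The definition of $h$ and $p_+-p_-=2S$ show that
$$h(p)-h(p_+)=(p_+-p)H_A,\qquad h(p_-)-h(p)=(p-p_-)(H_A+2SJ_A).$$
Together with (\ref{ppm}), this leads to
\begin{align*}
\mu_b+\mu_c&=\pi(1+\cos A)-\Gamma(\cot b+\cot c)H_A,\\
\mu_b-\mu_c&=\pi(1+\cos A)-\Gamma(\cot b-\cot c)H_A-2\Gamma J_A\sin\delta .
\end{align*}
Thus $\mu_c=\Gamma(J_A\sin\delta-H_A\cot c)$ and $\mu_b=\pi(1+\cos A)-\Gamma(J_A\sin\delta+H_A\cot b)$. We insert these into $R_A$ and use $G(b)\leq G(c)$.
\end{proof}

\begin{lemma}\label{lemO}
The following estimate holds:
$$\Omega\geq2\Gamma\Big[(2-b\cot b-c\cot c)H_A-\Big(2\tan\frac\delta2-\delta\Big)J_A\sin\delta\Big].$$
\end{lemma}
\begin{proof}
Let $V=b\cot b+c\cot c$. From (\ref{BC}) and (\ref{ppm}),
$$a(c\cos B+b\cos C)=-h(p)\big(\delta\sin\delta+V(p-p_-)\big).$$
Hence $\Omega=L(p)-\Phi(p)$, where
\begin{align*}
L(z)&=\pi^2-\delta^2-2bc\,(z-p_-)/S,\\
\Phi(z)&=\arccos^2z+2h(z)\big(\delta\sin\delta+V(z-p_-)\big).
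\end{align*}
Using $\delta\sin\delta+2SV=(b+c)\sin(b+c)$, we find
$$\Phi(p_-)=\pi^2-\delta^2=L(p_-),\qquad \Phi(p_+)=\pi^2-(b+c)^2=L(p_+).$$
Thus $L$ is the linear interpolant of $\Phi$ at $p_\pm$. By (\ref{ppm}), the interpolation error formula gives $\Omega=\Gamma\,\Phi[p_-,p,p_+]$, where the brackets denote the second divided difference.

To compute this difference we note that
$$\arccos^2z=2\int_0^\infty\chi\sinh\chi\Big(\frac1{w+z}-\frac1{w+1}\Big)d\chi .$$
Indeed, both sides vanish at $z=1$, and an integration by parts shows that both have the derivative $-2h(z)$. The second divided difference of $1/(w+z)$ is $1/\Pi$, and that of $(z-p_-)h(z)$ is $-H_A$. Therefore
$$\Omega=2\Gamma\Big[\int_0^\infty\frac{\chi\sinh\chi}{\Pi}\,d\chi+J_A\,\delta\sin\delta-VH_A\Big].$$
Finally, $\chi\sinh\chi\geq2(w-1)=2(w+p_-)-2\tan\frac\delta2\sin\delta$. The integral is thus at least $2H_A-2J_A\tan\frac\delta2\sin\delta$, which completes the proof.
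\end{proof}

\section{Energy estimate for any number of particles}
We collect the preceding estimates by means of the function
$$\psi(y)=\frac23(1-y\cot y)-G(y)\cot y,\qquad0<y<\pi,$$
and the following quantity attached to each triangle:
\begin{equation}\label{Psi}
\Psi=H_A\big(\psi(b)+\psi(c)\big)+H_B\big(\psi(c)+\psi(a)\big)+H_C\big(\psi(a)+\psi(b)\big).
\end{equation}

\begin{lemma}\label{lemM}
Under (A1), every generic $x\in\mathcal M$ satisfies
$$E(x)-E_N\leq\langle\grad E,\xi\rangle-\frac{\kappa N}{2}\|\xi\|^2-\frac{\kappa}{2N}\sum_\triangle\Gamma\Psi .$$
\end{lemma}
\begin{proof}
We split $E=\binom N2f(0)+\kappa(E^{(1)}+E^{(2)})$ with
$$E^{(1)}=\frac12\sum_{i<j}y_{ij}^2,\qquad E^{(2)}=\sum_{i<j}g(y_{ij}).$$
The values of these two energies at the regular polygon are
$$E^{(1)}_N=\frac N4\sum_{m=1}^{N-1}(\pi-m\eta)^2=\frac{\pi^2}{2N}\binom N3,\qquad E^{(2)}_N=N\sum_{m=1}^\infty g(\pi-m\eta).$$

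For the first part, expanding the squares in (\ref{xi}) gives
$$N^2\|\xi\|^2=4E^{(1)}+2\sum_\triangle(bc\cos A+ca\cos B+ab\cos C).$$
Each pair belongs to $N-2$ triangles, so $\sum_\triangle\Omega=\pi^2\binom N3-2NE^{(1)}+N^2\|\xi\|^2$. Since $\grad E^{(1)}=N\xi$, we obtain
\begin{equation}\label{E1}
E^{(1)}-\langle\grad E^{(1)},\xi\rangle=E^{(1)}_N-\frac N2\|\xi\|^2-\frac1{2N}\sum_\triangle\Omega .
\end{equation}

For the second part, the same expansion gives
\begin{align*}
N\langle\grad E^{(2)},\xi\rangle={}&\sum_{i<j}G(y_{ij})\big(2y_{ij}-(N-2)(\pi-y_{ij})\big)\\
&+\sum_\triangle\big(G(a)\mu_a+G(b)\mu_b+G(c)\mu_c\big).
\end{align*}
For each $i$, order the other particles by decreasing $y_{ij}$. Let $m_{ij}$ be the numbers that Lemma \ref{lemV} assigns to the vectors $u_{ij}$ in this order. As $G$ is nondecreasing,
$$\sum_{\substack{j<l\\ j,l\neq i}}\min\{G(y_{ij}),G(y_{il})\}(1+u_{ij}^\top u_{il})=2\sum_{j\neq i}G(y_{ij})(m_{ij}-1).$$
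Each term $G(a)\mu_a$ occurs twice in $R_A+R_B+R_C$. The last two equations therefore yield
$$\langle\grad E^{(2)},\xi\rangle=\frac12\sum_i\sum_{j\neq i}G(y_{ij})(y_{ij}-\pi+m_{ij}\eta)+\frac1{2N}\sum_\triangle(R_A+R_B+R_C).$$
By convexity, $g(y)+G(y)(\pi-m\eta-y)\leq g(\pi-m\eta)$. We use this for every ordered pair and then apply Lemma \ref{lemV} for every $i$ to get
\begin{equation}\label{E2}
E^{(2)}-\langle\grad E^{(2)},\xi\rangle\leq E^{(2)}_N-\frac1{2N}\sum_\triangle(R_A+R_B+R_C).
\end{equation}

It remains to combine the triangle terms. Convexity, $G(0)=0$ and (A1) imply
$$G(c)-G(b)\geq G(\delta)\geq\frac23\Big(2\tan\frac\delta2-\delta\Big).$$
Lemmas \ref{lemR} and \ref{lemO} then give $\frac13\Omega+R_A\geq\Gamma H_A(\psi(b)+\psi(c))$. Summing over the three vertices, we obtain $\Omega+R_A+R_B+R_C\geq\Gamma\Psi$. We add (\ref{E1}) and (\ref{E2}) to complete the proof.
\end{proof}

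\begin{theorem}\label{thm1}
Let $N\geq3$ and $d\geq3$, and suppose Assumption A holds. This is the case for the energies (\ref{riesz}) with $0\leq s\leq1$ and $\kappa=2^{-s-2}$. Then every $x\in\mathcal M$ satisfies
\begin{equation}\label{main}
E(x)+\frac{\kappa\pi^2}{648N}\sum_\triangle\Gamma\leq E_N+\frac{\|\grad E(x)\|^2}{2\kappa N}.
\end{equation}
Every stationary point satisfies $E(x)\leq E_N$, with equality if and only if it is a regular polygon.
\end{theorem}
\begin{proof}
By (A2), $G(y)\cot y\leq\frac58(1-y\cot y)$ for $y<\pi/2$. For $y\geq\pi/2$ this also holds, since $\cot y\leq0$. Hence
\begin{equation}\label{psipos}
\psi(y)\geq\frac{1-y\cot y}{24}\geq\frac{y^2}{72},\qquad0<y<\pi .
\end{equation}
By (\ref{Hb}) and $a+b+c\geq\pi$, we get $\Psi\geq(a^2+b^2+c^2)/108\geq\pi^2/324$. Lemma \ref{lemM} now yields
\begin{equation}\label{main2}
E(x)+\frac{\kappa\pi^2}{648N}\sum_\triangle\Gamma+\frac{\kappa N}{2}\|\xi\|^2\leq E_N+\langle\grad E,\xi\rangle
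\end{equation}
for generic $x$, and by continuity for all $x\in\mathcal M$. Young's inequality gives (\ref{main}).

Let $x$ be stationary with $E(x)=E_N$. By (\ref{main2}), all Gram determinants vanish and $\xi=0$. The points thus lie on a great circle. Label their longitudes as $\varphi_1<\dots<\varphi_N<\varphi_1+2\pi$ and put $\varphi_{i+N}=\varphi_i+2\pi$. The component of $N\xi_i$ along the circle is
$$\sum_{m=1}^{N-1}(\pi-\varphi_{i+m}+\varphi_i).$$
The difference of these sums for $i+1$ and $i$ equals $N(\varphi_{i+1}-\varphi_i)-2\pi$. Since it vanishes, the points are equally spaced.
\end{proof}

\begin{remark}
For every $N\geq 3$, the stationary points of the Coulomb energy and of the logarithmic energy satisfy, respectively, the sharp inequalities
$$\sum_{i<j}\frac1{\|x_i-x_j\|}\leq\frac N4\sum_{m=1}^{N-1}\csc\frac{\pi m}N,\qquad\qquad\prod_{i<j}\|x_i-x_j\|\geq N^{N/2}.$$
Along the gradient flow, which is (\ref{sd}) with $k=0$, inequality (\ref{main}) gives
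$$E(x(t))-E_N\leq e^{-2\kappa Nt}\big(E(x(0))-E_N\big).$$
\end{remark}

\section{Examples}
Table \ref{tab} compares the polygon with four configurations on $S^2$ that are stationary by symmetry. The entries are rounded from the exact pair distances and are not used in the proofs.

\begin{table}[h]
\centering
\caption{Energies of some stationary points and of the regular polygon.}\label{tab}
\begin{tabular}{clcccc}\hline
&&\multicolumn{2}{c}{Coulomb}&\multicolumn{2}{c}{logarithmic}\\
$N$&configuration&$E$&$E_N$&$E$&$E_N$\\\hline
4&tetrahedron&3.674&3.828&$-2.942$&$-2.773$\\
5&triangular bipyramid&6.475&6.882&$-4.421$&$-4.024$\\
6&octahedron&9.985&10.964&$-6.238$&$-5.375$\\
8&cube&19.741&22.439&$-10.384$&$-8.318$\\\hline
\end{tabular}
\end{table}

For $d=3$ the Cauchy--Binet formula gives $\sum_\triangle\Gamma=\det\sum_ix_ix_i^\top$, so the remainder in (\ref{main}) measures the departure from a plane. Its order cannot be improved for the logarithmic energy. Indeed, a regular $(N-2)$-gon together with its two poles is stationary, and it has
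$$E_N-E=N\log2+O(\log N),\qquad \frac1N\sum_\triangle\Gamma=\frac N2+O(1).$$

\section{Energy estimate for larger Riesz exponents}
For $s>1$ condition (A2) fails, and some triangles may have $\Psi<0$. We show that the close pairs compensate for them whenever $E\geq E_N$ and $N\geq10$. In this section we put
$$\sigma=\frac s2,\qquad q=2^{(s-1)/2},\qquad t=-\cos y,\qquad X=\sec^s\frac y2=2^\sigma(1-t)^{-\sigma},$$
and write $t_{ij},X_{ij}$ for the values at $y=y_{ij}$. Then $E=s^{-1}2^{-s}\sum_{i<j}X_{ij}$ and
\begin{equation}\label{psis}
\psi(y)=\frac{2+y\cot y}{3}+\frac{2tX}{1-t}.
\end{equation}

\subsection{Re-estimation of the triangle terms}
\begin{lemma}\label{lemS}
For $s>1$, every triangle of a generic configuration satisfies
$$\Psi\geq\sum_{y\in\{a,b,c\}}\frac{\max\{t,0\}X}{\sin^2y}-3(q-1).$$
\end{lemma}
\begin{proof}
Let $M=(q-1)/2$. We first show that $\psi\geq-M$. For $y>\pi/2$, $\psi$ is positive by its definition. For $y\leq\pi/2$, put $z=(1-t)/2\in[\frac12,1)$. Convexity in $z$ gives $z^{-(s-1)/2}-1\leq2(1-z)(q-1)$. Since (\ref{psis}) is nonnegative for $s=1$ by (\ref{psipos}), and $4(2z-1)(1-z)\leq z^2$, we get
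$$-\psi(y)\leq\frac{2z-1}{z}\big(z^{-s/2}-z^{-1/2}\big)\leq\frac{2(2z-1)(1-z)}{z^{3/2}}(q-1)\leq M .$$

The function $h_1$ in (\ref{Hb}) is increasing, and $h_1(\pi/2)=1$. Thus $H_A\psi(b)\geq\psi(b)/3$ if $b>\pi/2$, and $H_A\psi(b)\geq-M-M\max\{h_1(a)-1,0\}$ otherwise. Adding the six terms of (\ref{Psi}), we obtain
$$\Psi\geq\sum_{\substack{y\in\{a,b,c\}\\ y>\pi/2}}W(y)-6M,\qquad W(y):=\frac23\psi(y)+2M\big(2-h_1(y)\big).$$
It remains to show that $W(y)\sin^2y\geq tX$ for $0<t<1$. By (\ref{psis}),
$$W(y)\sin^2y=\frac43t(1+t)X+\frac29(2+y\cot y)\sin^2y+(q-1)(1-2t^2+y\cot y).$$
Here $(2+y\cot y)\sin^2y\geq2\sin^2y-\pi t\sin y\geq-\pi^2t^2/8$, so the middle term is at least $-tX/3$. With $\rho=(1-t)^{-1/2}$, the bound $y\leq\pi\sin\frac y2$ gives $-y\cot y\leq\pi t\rho/\sqrt2\leq\frac94t\rho$. It therefore suffices to prove
\begin{equation}\label{goal}
\frac43t^2X+(q-1)\Big(1-2t^2-\frac94t\rho\Big)\geq0 .
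\end{equation}

For $t\leq0.3$ we have $\rho<1.2$, and the last bracket is positive. For $t>0.3$ we have $\rho^4>2$, so
$$X=\sqrt2\,q\rho^s\geq\sqrt2\,q^{3/2}\rho\geq2\sqrt2\,(q-1)\rho .$$
Since $8\sqrt2/3>15/4$, the left-hand side of (\ref{goal}) divided by $q-1$ is at least
$$1-2t^2+\frac{15}4t\rho\Big(t-\frac35\Big)\geq1-2t^2+\frac{15}4\sqrt{\frac52}\;t\Big(t-\frac35\Big)\geq1-3.6t+3.9t^2>0 .$$
In the first step we used that $\rho$ increases with $t$ and equals $\sqrt{5/2}$ at $t=3/5$.
\end{proof}

\subsection{Energy estimate}
\begin{theorem}\label{thm2}
Let $s>1$, $N\geq10$ and $d\geq3$. Then the Riesz energy (\ref{riesz}) satisfies (\ref{intro}) for every $x\in\mathcal M$. Every stationary point satisfies $E(x)\leq E_N$, with equality if and only if it is a regular polygon.
\end{theorem}
\begin{proof}
Let $\lambda_1\geq\dots\geq\lambda_d\geq 0$ be the eigenvalues of $\sum_ix_ix_i^\top$, whose sum is $N$, and put $\lambda=\lambda_3+\dots+\lambda_d$. The sum $\sum_\triangle\Gamma$ is their third elementary symmetric function. Hence
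$$\sum_\triangle\Gamma\leq\frac{(N-\lambda)^2}{4}\lambda+(N-\lambda)\frac{\lambda^2}2+\frac{\lambda^3}6\leq\frac{N^2\lambda}4 .$$
For the triangle $\{i,j,l\}$, the ratio $\Gamma/\sin^2y_{ij}$ is the squared distance from $x_l$ to the plane spanned by $x_i$ and $x_j$. Its sum over $l$ is at least $\lambda$, by the variational characterization of $\lambda_1+\lambda_2$. Furthermore,
$$X-2^\sigma=X\big(1-(1-t)^\sigma\big)\leq\max\{\sigma,1\}\max\{t,0\}X .$$
Lemmas \ref{lemM} and \ref{lemS} thus give
\begin{equation}\label{big}
E(x)-E_N\leq\langle\grad E,\xi\rangle-\frac{\kappa N}2\|\xi\|^2-\frac{\kappa\lambda}{2N}K(x),
\end{equation}
where
$$K(x)=\frac{1}{\max\{\sigma,1\}}\sum_{i<j}(X_{ij}-2^\sigma)-\frac34(q-1)N^2 .$$
By continuity, (\ref{big}) holds on all of $\mathcal M$. There is nothing to prove if $E(x)<E_N$, so we assume $E(x)\geq E_N$ and show that $K(x)>0$.

The mean of the $X_{ij}$ is then at least
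$$\bar X_N=\frac1{N-1}\sum_{m=1}^{N-1}\csc^s\frac{\pi m}N .$$
These means are nondecreasing in $N$ \cite{BJ}. To see this, apply the convex function $\csc^s(\pi\,\cdot)$ to
$$\frac mN=\frac{N-m}N\cdot\frac m{N+1}+\frac mN\cdot\frac{m+1}{N+1}$$
and sum over $m$. Put $D(\sigma)=2^{-\sigma}\bar X_{10}-1$. Since $\binom N2\geq9N^2/20$, we have $K(x)>0$ provided that
\begin{equation}\label{D}
D(\sigma)>\frac5{3\sqrt2}\max\{\sigma,1\}\big(1-2^{1/2-\sigma}\big).
\end{equation}
The function $D$ is convex with $D(0)=0$, so $D(\sigma)/\sigma$ is nondecreasing. The sums $\sum_{m=1}^9\csc^s(\pi m/10)$ for $s=1,2,4$ are $15.449\ldots$, $33$ and $244.2$. Thus $D(\frac12)>0.21$, $D(1)=\frac56$ and $D(2)>5$. As $5/(3\sqrt2)<1.18$, the right-hand side of (\ref{D}) is at most
$$\begin{cases}
1.18\,(\sigma-\frac12)\log2<0.42\,\sigma<D(\sigma),&\frac12<\sigma\leq1,\\[2pt]
1.18\,(1-2^{-3/2})\,\sigma<\frac56\sigma\leq D(\sigma),&1\leq\sigma\leq2,\\[2pt]
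1.18\,\sigma<\frac52\sigma<D(\sigma),&\sigma\geq2 .
\end{cases}$$
Hence $K(x)>0$, and (\ref{intro}) follows from (\ref{big}) by Young's inequality. If $x$ is also stationary, (\ref{big}) forces $\lambda=0$ and $\xi=0$. Then $x$ is a regular polygon, as in the proof of Theorem \ref{thm1}.
\end{proof}

\section{Index-robust estimates of stationary points}
We now take $d=3$ and return to the quantities that enter a saddle search. Write $r_{ij}=\|x_i-x_j\|$ and $t_{ij}=x_i^\top x_j$. Differentiating (\ref{riesz}) twice along geodesics with initial velocities $v_i$, we obtain
\begin{equation}\label{hess}
\begin{aligned}
\mathcal Q(v):=\langle v,\Hess E\,v\rangle=\sum_{i<j}r_{ij}^{-s-2}\Big[&\frac{1+s/2}{1-t_{ij}}(v_i^\top x_j+x_i^\top v_j)^2\\
&+2v_i^\top v_j-t_{ij}(\|v_i\|^2+\|v_j\|^2)\Big].
\end{aligned}
\end{equation}

\subsection{Index of the polygon}
The highest stationary point also has the largest possible index. We include this fact to complete the description of the parent state. The upper bound adapts Palmore's argument for planar central configurations \cite{Pal}, and the value $N-3$ for the polygon appears in the computations of \cite{YinHua}.

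\begin{theorem}\label{thm3}
Let $d=3$, $N\geq3$ and $s\geq0$. Every stationary point of (\ref{riesz}) has Morse index at most $N-3$. The regular polygon has index $N-3$, and its only zero modes are the three rotations.
\end{theorem}
\begin{proof}
Let $(\mathcal Jv)_i=x_i\times v_i$. For a given pair, choose an oriented great circle through $x_i$ and $x_j$. Let $z_i,z_j\in\mathbb R^2$ consist of the components of $v_i,v_j$ along and normal to this circle. The brackets in (\ref{hess}) for $v$ and $\mathcal Jv$ add up to at least
$$(1+t_{ij})\big(\|z_i-z_j\|^2+2z_i^\top z_j\big)-2t_{ij}(\|z_i\|^2+\|z_j\|^2)=(1-t_{ij})(\|v_i\|^2+\|v_j\|^2).$$
Thus $\mathcal Q(v)+\mathcal Q(\mathcal Jv)>0$ for $v\neq0$. The span $\mathcal W$ of the eigenvectors with nonpositive eigenvalues therefore meets $\mathcal J\mathcal W$ only at $0$, so $\dim\mathcal W\leq N$. At a stationary point $\mathcal W$ contains three rotational zero modes, which proves the upper bound.

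At the polygon, we restrict $\mathcal Q$ to displacements normal to its plane. This gives a circulant form with eigenvalues
$$\Lambda_j=\sum_{m=1}^{N-1}(2-2\cos m\eta)^{-1-s/2}(\cos jm\eta-\cos m\eta),\qquad0\leq j<N .$$
For $-1\leq t<1$ we have $(2-2t)^{-1-s/2}=\sum_{n\geq0}c_n\big(\frac{1+t}2\big)^n$ with all $c_n>0$. Hence
$$\Lambda_j=N\sum_{n\geq0}c_n\big(P_n(j)-P_n(1)\big),\qquad P_n(j)=\frac1N\sum_{m=0}^{N-1}\Big(\frac{1+\cos m\eta}2\Big)^n\cos jm\eta .$$
Here $P_n$ is the $n$-fold convolution of the weights $(\frac14,\frac12,\frac14)$ on the cycle of length $N$. The differences $P_n(j)-P_n(j+1)$ evolve by the same convolution and are odd about $j=-\frac12$ and $j=\frac{N-1}2$. By induction on $n$, they are nonnegative between these two points. Since $P_n(j)=P_n(N-j)$, it follows that $P_n(j)\leq P_n(1)$ for $2\leq j\leq N-2$, with strict inequality for $n=1$.

We thus have $N-3$ negative directions. Together with the rotations they exhaust the bound $\dim\mathcal W\leq N$.
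\end{proof}

\subsection{Separation and Hessian estimates}
\begin{theorem}\label{thm4}
Let $E$ be the Coulomb energy on $S^2$ with $N\geq3$. If $x\in\mathcal M$ and $\|\grad E(x)\|\leq1$, in particular if $x$ is a stationary point of any index, then
$$\min_{i\neq j}\|x_i-x_j\|\geq\frac1{N\sqrt{\log N}},\qquad\|\Hess E(x)\|\leq8N^3(\log N)^{3/2}.$$
\end{theorem}
\begin{proof}
We first note that $\mu_c\geq0$ in every generic triangle $\{i,j,l\}$. Let $\rho$ be the geodesic distance to $-x_l$ along the unit-speed arc from $x_i$ to $x_j$. From $(\cos\rho)''=-\cos\rho$ we get
$$(\rho^2/2)''=(\rho')^2+\big(1-(\rho')^2\big)\rho\cot\rho\leq1 .$$
Integration over the arc gives $-a\cos B-b\cos A\leq\pi-c$, as claimed.

Fix $l$, and take $v_i=y_{il}u_{il}$ for $i\neq l$ and $v_l=0$. A pair containing $l$ contributes $f'(y_{il})y_{il}$ to $\langle\grad E,v\rangle$. Any other pair contributes $f'(c)(\mu_c-\pi+c)$. Hence
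$$\pi\sum_{i\neq l}f'(y_{il})\leq\sum_{i<j}(\pi-y_{ij})f'(y_{ij})+\langle\grad E,v\rangle$$
for generic $x$, and by continuity for all $x$.

For the Coulomb potential, $f'(y)=r^{-2}\sqrt{1-r^2/4}$ with $r=2\cos\frac y2$. This implies $(\pi-y)f'(y)\leq r^{-1}$ and $r^{-2}\leq f'(y)+\frac14$. We use $\|v\|\leq\pi\sqrt N$, Theorem \ref{thm1} and $E_N\leq\frac14N^2(1+\log N)$ to obtain
$$\sum_{i\neq l}r_{il}^{-2}\leq\frac{E_N+4/N}\pi+\sqrt N+\frac N4\leq N^2\log N .$$
This proves the first estimate. For $s=1$, the bracket in (\ref{hess}) has modulus at most $8(\|v_i\|^2+\|v_j\|^2)$. Therefore
$$\|\Hess E\|\leq8\max_l\sum_{i\neq l}r_{il}^{-3}\leq8(N^2\log N)^{3/2}. \qedhere$$
\end{proof}

\begin{remark}
The powers of $N$ are optimal. The polygon has separation $2\sin(\pi/N)$. A unit normal displacement of one of its particles gives $\mathcal Q=-\sum_{j\neq1}t_{1j}r_{1j}^{-3}$, which is of order $N^3$ as $N\to\infty$.
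\end{remark}

\section{Concluding remarks}
We have shown that the regular polygon is the unique highest stationary point of the Coulomb and logarithmic energies, for every $N\geq3$ and on every sphere of dimension at least two. The same holds for the Riesz energies with $0<s\leq1$, and for those with $s>1$ when $N\geq10$. In these cases no saddle search can end above the polygon, and on $S^2$ none can end at a higher index. This supports its use as the parent state. For the Thomson problem, the Hessian at every possible target of the search obeys one bound that does not involve the index.

Several questions remain. Our estimates do not cover $s>1$ with $N\leq9$. We have not shown that the downward search from the polygon reaches every stationary point. Finally, Theorem \ref{thm4} controls only configurations with a small residual. To carry the finite-time error analysis of \cite{ZZZ} over to whole trajectories of the Thomson problem, one would also have to exclude collisions along (\ref{sd}) for $k\geq1$.

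\end{document}
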